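# Holonomy-Driven Basis Diffusion in Rolling Covariance Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to choose a basis of a rolling top-$r$ principal subspace is to align each window to its predecessor by a Procrustes rotation. We ask whether this basis stays in place when the population covariance is constant. For $r\ge2$ it does not. Under a static Gaussian null, its orientation converges on a long time scale to a Brownian motion on $SO(r)$, although the subspace estimate is stationary. We determine the diffusion rates. For window length $W$, dimension $n$ and spikes of order $n$, the angular variance gained per step in the plane of components $a,b$ is asymptotically

$$\frac{2}{W^3}\sum_{j>r}\frac{\lambda_a\lambda_b\lambda_j^2}{(\lambda_a-\lambda_j)^2(\lambda_b-\lambda_j)^2}+\frac{r+2}{2W^6}\,\frac{\big(\sum_{j>r}\lambda_j\big)^2}{\lambda_a\lambda_b},$$

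with no restriction on $n$. The initial orientation is therefore lost after order $W^3\min(n,W^3)$ steps. For $n=O(W)$ we also obtain the rates for weak spikes, anywhere above the Baik–Ben Arous–Péché threshold. With bounded spikes and $n\asymp W$ the time scale drops to $W^2$. For equal spikes over a white bulk, the rate has a pole of order four at the threshold.

## 1 Introduction

### 1.1 The aligned basis

Consider observations $x_s\in\mathbb R^n$ and windows $I_t=\{t-W+1,\dots,t\}$. Write $\widehat P_t$ for the top-$r$ spectral projector of

$$\widehat\Sigma_t=\frac1W\sum_{s\in I_t}x_sx_s^\top .$$

Factor loadings and scores require a frame, that is, an $n\times r$ matrix $V_t$ with orthonormal columns and $V_tV_t^\top=\widehat P_t$. The frame nearest to $V_{t-1}$ in Frobenius norm is

$$V_t=\operatorname{pol}(\widehat P_tV_{t-1}),\qquad \operatorname{pol}(M)=M(M^\top M)^{-1/2}.$$

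We call $V_t$ the *aligned basis*. The rule is meant to remove arbitrary sign changes and rotations, so that a column of $V_t$ describes the same factor at all times.

Let $U=(u_1,\dots,u_r)$ contain the leading population eigenvectors, let $U_t=\operatorname{pol}(\widehat P_tU)$, and start from $V_0=U_0$. Then

$$V_t=U_tO_t,\qquad O_t=g_tg_{t-1}\cdots g_1,\qquad g_t=\operatorname{pol}(U_t^\top U_{t-1}).\tag{1}$$

For i.i.d. data $U_t$ is stationary, so any lasting change in the meaning of the columns is recorded by the orthogonal matrix $O_t$. The projector increments $\widehat P_t-\widehat P_{t-1}$ telescope and cannot accumulate. Our question is whether the rotations $g_t$ accumulate, and how fast.

### 1.2 Related work

The starting point is [13], which conditions on the $W-1$ observations shared by adjacent windows. That paper proves a swap symmetry for the two boundary observations and computes the mean squared projector increment for spikes of order $n$. It treats one pair of windows, and leaves aside both long runs of overlapping pairs and weak spikes. Koman [10] gives a first-order null law for two overlapping windows. Allez and Bouchaud [2] study noise-induced eigenspace motion. Riabov, Tikhonov and Bouchaud [16] compute eigenvector overlaps for intersecting periods. Our identity (7) is a version of their two-resolvent formula, for which we include a direct Gaussian proof.

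That transport around a loop of eigenspaces rotates a frame is the non-Abelian geometric phase, or holonomy, of Wilczek and Zee [20]. Sevetlidis and Pavlidis [18] use Procrustes holonomy along input loops to compare neural representations. Holonomy along Brownian paths is the subject of [4].

The closest phenomenon we know is representational drift in online learning. Qin et al. [15] and Pashakhanloo [14] find rotational diffusion in Hebbian subspace learners. The latter derives rates cubic in the learning rate from an approximating stochastic differential equation, and these parallel our $W^{-3}$ term. Those works concern Markov updates near a population optimum. Here the subspace is recomputed exactly, observations also leave the window, and the estimate may be inconsistent. We know of no earlier limit theorem for (1).

### 1.3 Contributions

1. *From adjacent pairs to long horizons* (Section 5). The swap symmetry yields moment bounds free of $W$, a formula for the long-run variance, and an invariance principle for products.
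2. *Diffusion above the phase transition* (Theorem 6.4). For $n=O(W)$ and supercritical spikes, $O_t$ converges to a Brownian motion on $SO(r)$ with the explicit rates of Definition 4.1. Spikes may coincide and the bulk need not be white.
3. *Strong spikes in every dimension* (Theorem 7.1). The limit holds throughout the spectral class of [13]. A second source of rotation takes over when $n\gg W^3$.
4. *Loss of factor identity* (Corollary 7.2). The mean overlap of an aligned column with its population eigenvector decays exponentially, at an explicit rate.

### 1.4 Notation

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_{L^k}$ for its $k$-th moment norm, and $\operatorname{sk}M=(M-M^\top)/2$. Indices $a,b$ range over $1,\dots,r$. Constants in $\lesssim$ and $\asymp$ depend only on $r$ and the constant $\varepsilon$ below.

An event is *overwhelming* if its complement has probability $O(W^{-k})$ for every $k$. We write $X=O_*(\kappa)$ if, for some overwhelming event $\mathcal E$, $\|X\mathbf 1_{\mathcal E}\|_{L^k}\le C_k\kappa$ for every $k$. Such bounds multiply, by Hölder's inequality. If $X=O_*(W^{-c})$ with $c>0$, then $\|X\|$ is overwhelmingly smaller than any fixed constant. The indicator can be dropped if $\kappa\ge W^{-C}$ and $X$ has bounded moments.

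## 2 Setup

Throughout, $r\ge2$ and $\varepsilon\in(0,1)$ are fixed and $W\to\infty$. The dimension $n>r$ and the covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, may depend on $W$. Define

$$m(\ell)=1+\frac1W\sum_{j>r}\frac{\lambda_j}{\ell-\lambda_j},\qquad \theta(\ell)=\ell\, m(\ell),\qquad q(\ell,\ell')=\frac1W\sum_{j>r}\frac{\lambda_j^2}{(\ell-\lambda_j)(\ell'-\lambda_j)}.$$

Direct computation gives

$$\theta(\ell)-\theta(\ell')=(\ell-\ell')\{1-q(\ell,\ell')\}.\tag{2}$$

Put $m_a=m(\lambda_a)$, $\theta_a=\theta(\lambda_a)$, $q_{ab}=q(\lambda_a,\lambda_b)$ and $c_a=\{(1-q_{aa})/m_a\}^{1/2}$.

**Assumption 2.1** (Static Gaussian null)**.** The $x_s$, $s\in\mathbb Z$, are i.i.d. $N(0,\Sigma)$.

**Assumption 2.2** (Separated spectrum)**.** We have $\varepsilon\le\lambda_n\le\lambda_{r+1}\le1/\varepsilon$, $\lambda_{r+1}\le(1-\varepsilon)\lambda_r$ and $\lambda_1\le\lambda_r/\varepsilon$.

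These two assumptions are always in force. We add one of the following.

**Assumption 2.3** (Supercritical spikes)**.** We have $n\le W/\varepsilon$, $\lambda_r\le W^{1/\varepsilon}$ and $q_{rr}\le1-\varepsilon$.

**Assumption 2.4** (Strong spikes)**.** We have $\varepsilon n\le\lambda_r\le n/\varepsilon$.

The Baik–Ben Arous–Péché threshold [3] is $q_{rr}=1$. Assumption 2.4 gives the class of [13], without its requirement $W\gtrsim\log n$.

Our conclusions are invariant under rotation and rescaling of the data. In all proofs we therefore take $\lambda_r=1$ and

$$\Sigma=\Lambda\oplus B,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad x_s=(\Lambda^{1/2}z_s,y_s),$$

with $z_s\sim N(0,I_r)$ and $y_s\sim N(0,B)$. Set $P=UU^\top$, $\beta=\operatorname{tr}B$ and $\nu=\|B\|_F$. The bulk eigenvalues are comparable to one another, so Assumption 2.3 gives

$$\|B\|\le1,\qquad \beta\|B\|\asymp\nu^2,\qquad \beta\lesssim\nu\sqrt W\lesssim W,\qquad \nu\ge W^{-C}.\tag{3}$$

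Under that assumption, passing to subsequences reduces every limit statement to one of two cases.

- **Case I:** $\beta/W\to0$. Then $m\to1$ and $q\to0$ near the spikes.
- **Case II:** $\beta\asymp W$. Then $n\asymp W$, $\|B\|\asymp1$ and $\nu^2\asymp W$.

A *sample* $J$ is a set of $W+O(1)$ observations, and $Jx$ is $J$ with $x$ added. Let $\widehat\Sigma_J=W^{-1}\sum_{s\in J}x_sx_s^\top$, with bulk block $S_J$ and top-$r$ projector $\widehat P_J$. Put

$$U_J=\operatorname{pol}(\widehat P_JU),\qquad g(J',J)=\operatorname{pol}(U_{J'}^\top U_J).$$

In degenerate cases, let $U_J$ be any frame depending measurably on $\widehat\Sigma_J$, and let the polar factor of a singular square matrix be $I$. The estimates below show that degeneracy is overwhelmingly absent. All our time horizons are polynomial in $W$, so these conventions do not affect (1) in the limit.

## 3 Auxiliary standard inputs

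We use Gaussian concentration, moment bounds for Gaussian quadratic forms, and the Davis–Kahan theorem in their usual forms [19].

**Lemma 3.1** (Polar factors)**.** *The map $\operatorname{pol}$ commutes with orthogonal multiplication on either side. On square matrices it commutes with transposition, and it is Lipschitz where the smallest singular value is bounded below. Also $\operatorname{pol}(I+E)=I+\operatorname{sk}E+O(\|E\|^2)$. Consequently, if $V$ is a frame and $V[\Delta]=(V+\Delta)(I+\Delta^\top\Delta)^{-1/2}$ for $V^\top\Delta=0$, then*

$$\operatorname{pol}(V[\Delta']^\top V[\Delta])=I+\operatorname{sk}(\Delta'^\top\Delta)+O(\|\Delta\|^4+\|\Delta'\|^4).$$

*Proof.* For the general properties see [7, Ch. 8]. Up to fourth-order terms, the last matrix inside $\operatorname{pol}$ is $I+\Delta'^\top\Delta-\frac12\Delta^\top\Delta-\frac12\Delta'^\top\Delta'$. □

In particular, a product of alignments around a closed loop does not depend on the intermediate frames. Changing the base frame conjugates it.

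**Lemma 3.2** (Bulk edge)**.** *Under Assumption 2.3 there is $c_0>0$ such that $\|S_J\|\le\theta_r-2c_0$ overwhelmingly.*

*Proof.* We use Gordon's comparison argument [6]. Let $Z$ be a standard Gaussian matrix and $\mathsf g,\mathsf h$ independent standard Gaussian vectors. For unit vectors $u,v$ and $w=B^{1/2}u$, compare $w^\top Zv$ with $\mathsf g^\top w+\|w\|\mathsf h^\top v$. The increment variances of the second process exceed those of the first by at least $(\|w\|-\|w'\|)^2$. The Sudakov–Fernique and Cauchy–Schwarz inequalities give, for fixed $\ell>\|B\|$,

$$\sqrt W\,\mathbb E\|S_J\|^{1/2}\le\mathbb E\max_u\big(\mathsf g^\top B^{1/2}u+\|\mathsf h\|\|B^{1/2}u\|\big)\le\mathbb E\sqrt{\ell\big(\mathsf g^\top B(\ell-B)^{-1}\mathsf g+\|\mathsf h\|^2\big)}.$$

The right side is at most $\{W\theta(\ell)+O(1)\}^{1/2}$. Fix $\ell<1$ so close to $1$ that $q(\ell,\ell)\le1-\varepsilon/2$. By (2), $\theta(\ell)\le\theta_r-(1-\ell)\varepsilon/2$. Gaussian concentration finishes the proof. □

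Fix a thin complex neighborhood $\mathcal D$ of $[1,1/\varepsilon]$ on which $|q|\le1-\varepsilon/2$, $|m|\ge1/2$ and $\operatorname{Re}\theta\ge\theta_r-c_0$. On the event of Lemma 3.2 define

$$G_J(\ell)=m(\ell)\{\theta(\ell)-S_J\}^{-1},\qquad \ell\in\mathcal D,$$

and set $G_J=0$ otherwise. This function is analytic and uniformly bounded.

**Lemma 3.3** (Deterministic equivalent)**.** *The following hold uniformly on $\mathcal D$, shrunk if necessary. In Case I, $\|\widehat\Sigma_J-\Sigma\|$ and $\|G_J(\ell)-(\ell-B)^{-1}\|$ are $o_P(1)$. In Case II, for deterministic $M$ of bounded norm,*

$$W^{-1}\operatorname{tr}\big[M\{G_J(\ell)-(\ell-B)^{-1}\}\big]=o_P(1).$$

*Proof.* In Case I the effective rank of $\Sigma$ is $o(W)$, and [9] applies. In Case II, for nonreal $\ell$, the claim is the deterministic equivalent of [17, Thm. 1] at the spectral parameter $\theta(\ell)$. By (2), $\operatorname{Im}\theta(\ell)$ and $\operatorname{Im}\ell$ have the same sign, which identifies the branch. Vitali's theorem gives uniformity. □

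By Cauchy's formula, these uniform limits pass to derivatives and divided differences. Divided differences at equal arguments are always read as derivatives.

## 4 Rotational difficulty

**Definition 4.1** (Rotation rates)**.** For $a\ne b$, the *rotational difficulty* is

$$\mathfrak r_{ab}=\sum_{j>r}\frac{\lambda_a\lambda_j}{(\lambda_a-\lambda_j)^2}\cdot\frac{\lambda_b\lambda_j}{(\lambda_b-\lambda_j)^2}.$$

For $\rho\in[0,1]$ let $f_\rho(q)=q/(1-\rho q)$ and

$$\chi_{ab}(\rho)=\frac{f_\rho(q_{aa})-2f_\rho(q_{ab})+f_\rho(q_{bb})}{(\lambda_a-\lambda_b)^2}.$$

When $\lambda_a=\lambda_b$, this means $\partial_\ell\partial_{\ell'}f_\rho(q(\ell,\ell'))$ at that point. Define

$$D_{ab}=\frac{c_a^2c_b^2\lambda_a\lambda_b(m_a+m_b)^2}{2W^2(1-q_{ab})^2}\int_0^1\frac{\chi_{ab}(\rho)\,d\rho}{(1-\rho q_{aa})(1-\rho q_{bb})}.\tag{4}$$

The spectral difficulty of [13] adds up the weights $\lambda_a\lambda_j/(\lambda_a-\lambda_j)^2$, whereas $\mathfrak r_{ab}$ is the inner product of two rows of those weights. The variable $\rho$ will be the overlap fraction of two windows.

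**Proposition 4.2** (Scale of the rates)**.** *Under Assumption 2.3, $D_{ab}\asymp\nu^2/W^3$. In Case I, $W\lambda_a\lambda_b\chi_{ab}(\rho)\sim\mathfrak r_{ab}$ uniformly in $\rho$, and $D_{ab}\sim2\mathfrak r_{ab}/W^3$.*

*Proof.* Expand $f_\rho(q)=\sum_{k\ge1}\rho^{k-1}q^k$. Each $q^k$ is a positive semidefinite kernel, so its contribution to $\chi_{ab}$ is nonnegative. The first contribution is $\mathfrak r_{ab}/(W\lambda_a\lambda_b)\asymp\nu^2/W$. On $\mathcal D^2$ we have $|f_\rho(q)-q|\lesssim(\nu^2/W)^2$, and Cauchy's formula gives the same bound for the remaining contributions. The other factors in (4) are of order $W^{-2}$, and are asymptotic to $2\lambda_a\lambda_b/W^2$ in Case I. □

**Corollary 4.3** (Equal spikes over a white bulk)**.** *If $\Sigma=\operatorname{diag}(\lambda,\dots,\lambda,1,\dots,1)$ and $q=(n-r)/\{W(\lambda-1)^2\}<1$, then*

$$D_{ab}=\frac{\lambda^2}{3(\lambda-1)^2W^2}\left\{\frac{1+2q}{(1-q)^4}-1\right\}.$$

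*Proof.* Here $(\lambda-1)^2\chi_{ab}(\rho)=\sum_kk^2\rho^{k-1}q^k=q(1+\rho q)/(1-\rho q)^3$. Thus (4) equals $2\lambda^2(\lambda-1)^{-2}W^{-2}\int_0^q(1+u)(1-u)^{-5}\,du$. □

## 5 Accumulation over overlapping windows

This section uses only that the observations are i.i.d. Let $C_t=\{x_{t-W+1},\dots,x_{t-1}\}$ be the shared core. The *swap* exchanges $x_t$ and $x_{t-W}$. As observed in [13], a statistic that changes sign under the swap is conditionally symmetric given the core, and hence conditionally centered.

### 5.1 Sums

The first lemma adapts the forward–backward martingale idea of Lyons and Zheng [11].

**Lemma 5.1** (Moment bound free of the window length)**.** *Let $Z_t=F(x_{t-W},\dots,x_t)$ have mean zero given $x_{t-W+1},\dots,x_{t-1}$. For $k\ge2$ and all $l$,*

$$\Big\|\sum_{t=1}^lZ_t\Big\|_{L^k}\le C_k\sqrt l\,\|Z_1\|_{L^k}.$$

*Proof.* Let $Z_t^-=\mathbb E[Z_t\mid x_{t-W},\dots,x_{t-1}]$. The variables $Z_t-Z_t^-$ are martingale differences. The variable $Z^-_t$ depends only on $(x_s)_{s\ge t-W}$ and has mean zero given $(x_s)_{s>t-W}$. So the $Z_t^-$ are martingale differences in reversed time. Apply Burkholder's inequality to each sum. □

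The second lemma groups Hoeffding components by their first and last index. Alhakim [1] uses such a decomposition for sliding windows of fixed length.

**Lemma 5.2** (Long-run variance)**.** *Let $\alpha(C;x)$ be real, square integrable and symmetric in the $W-1$ observations $C$. For $|J|=W-2$ put*

$$\Omega(J;x,x')=(1-\mathbb E_x)(1-\mathbb E_{x'})\{\alpha(Jx;x')-\alpha(Jx';x)\},$$

*where $\mathbb E_x$ integrates out $x$. Let $J$ and $J_k$ have this size and share exactly $k$ observations. Then, for $L\ge W$,*

$$\mathbb E\Big[\sum_{t=1}^L\{\alpha(C_t;x_t)-\alpha(C_t;x_{t-W})\}\Big]^2=L\sum_{k=0}^{W-2}\mathbb E\big[\Omega(J;x,x')\,\Omega(J_k;x,x')\big]+O(W\|\alpha\|_{L^2}^2).$$

*Proof.* Subtracting $\mathbb E_x\alpha$ changes neither the sum nor $\Omega$, so assume $\mathbb E_x\alpha=0$. Let $\Pi_{s,t}$ project onto the Hoeffding components with least index $s$ and greatest index $t$. These projections are mutually orthogonal. For $s<t$,

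$$\Pi_{s,t}=(1-\mathbb E_{x_s})(1-\mathbb E_{x_t})\,\mathbb E[\,\cdot\mid x_s,\dots,x_t].$$

All components of $\alpha(C_t;x_t)$ have greatest index $t$, and all components of $\alpha(C_{s+W};x_s)$ have least index $s$. Applying $\Pi_{s,t}$ to the sum therefore gives

$$\mathbf 1_{\{1\le t\le L\}}\Pi_{s,t}\alpha(C_t;x_t)-\mathbf 1_{\{1\le s+W\le L\}}\Pi_{s,t}\alpha(C_{s+W};x_s),$$

which vanishes for $t-s\ge W$.

Suppose both indicators equal one. For $s=t$ the two terms cancel. For $t-s=k+1$ their difference is the conditional expectation of $\Omega(J;x_s,x_t)$ given $x_s$, $x_t$ and $k$ members of $J$, namely the intermediate observations. Its second moment is the $k$-th summand in the statement.

At each lag $t-s$, there are $L+O(W)$ pairs with both indicators equal to one and $O(W)$ pairs with exactly one. The squared norms of either projected term sum over the lags to at most $\|\alpha\|_{L^2}^2$. This gives the error bound. □

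### 5.2 Products

For positive numbers $d_{ab}=d_{ba}$, let $\mathcal O^d$ be the Brownian motion on $SO(r)$ started at $I$ with generator

$$\mathcal Lf(O)=\frac12\sum_{a<b}d_{ab}\,\partial_u^2\big|_{u=0}\,f\big(\exp\{u(e_ae_b^\top-e_be_a^\top)\}\,O\big).$$

We say that $O_t$ *diffuses with rates* $D_{ab}$ if the following holds. Along every subsequence, and for every $T=T_W$ with $TD_{ab}\to d_{ab}\in(0,\infty)$ for all $a<b$, the process $(O_{\lfloor\tau T\rfloor})_{\tau\ge0}$ converges weakly to $\mathcal O^d$ in the Skorokhod topology.

**Proposition 5.3** (Invariance principle)**.** *Let $g_t=g(x_{t-W},\dots,x_t)\in O(r)$ be symmetric in the core and transposed by the swap. Put $A_t=\operatorname{sk}g_t$ and $L=\lceil W^{3/2}\rceil$. Suppose that $\|g_t-I\|_{L^8}\lesssim\sigma\lesssim1/W$. Suppose also that the covariance matrix of the entries $a<b$ of $(\sigma^2L)^{-1/2}\sum_{t=1}^LA_t$ tends to $\operatorname{diag}(d_{ab})$. Then $g_{\lfloor\tau/\sigma^2\rfloor}\cdots g_1$ converges weakly, as a process, to $\mathcal O^d$.*

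*Proof.* *One block.* For an interval $K$ of length $l\le2L$, let $\Gamma_K$ be the ordered product of the $g_t$ and $A_K$ the sum of the $A_t$. Lemma 5.1 gives $\|A_K\|_{L^8}\lesssim\sigma\sqrt l$. Let $e(l)=\|\Gamma_K-\exp A_K\|_{L^4}$. Every orthogonal matrix $\Gamma$ satisfies

$$\Gamma+\Gamma^\top-2I=-(\Gamma-I)^\top(\Gamma-I),\tag{5}$$

so $e(1)\lesssim\sigma^2$. Skew matrices satisfy $\|e^Xe^Y-e^{X+Y}\|\le\|X\|\|Y\|$. Halving $K$ therefore gives $e(l)\le e(\lfloor l/2\rfloor)+e(\lceil l/2\rceil)+C\sigma^2l$, whence $e(l)\lesssim\sigma^2l\log(2l)$. Since $\sigma\sqrt L\log L\to0$, uniformly in $l\le2L$,

$$\|\Gamma_K-I-A_K\|_{L^4}=o(\sigma\sqrt l),\qquad\|\Gamma_K-I\|_{L^4}\lesssim\sigma\sqrt l.\tag{6}$$

Reversing the order of the observations transposes $\Gamma_K$. Thus $\mathbb E\Gamma_K$ is symmetric, and (5) and (6) give $\mathbb E\Gamma_K-I=\frac12\mathbb EA_K^2+o(\sigma^2l)$.

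*Long blocks.* Split time into periods, each consisting of $W$ steps with product $\gamma_k$ followed by $L$ steps with product $\Gamma_k$. The $\Gamma_k$ are i.i.d. For smooth $f$, Taylor's formula and the preceding estimates give

$$\mathbb Ef(\Gamma_1O)-f(O)=\sigma^2L\{\mathcal Lf(O)+o(1)\}$$

uniformly in $O$. Smooth functions are a core for $\mathcal L$. By [8, Thm. 19.28], the chain $\bar O_k=\Gamma_k\cdots\Gamma_1$, run with time step $\sigma^2(L+W)$, converges to $\mathcal O^d$.

*Short blocks.* Let $\widetilde O_k=\Gamma_k\gamma_k\cdots\Gamma_1\gamma_1$ and $Y_k=\gamma_k\widetilde O_{k-1}\bar O_{k-1}^\top$. Then

$$Y_{k+1}=\gamma_{k+1}\Gamma_kY_k\Gamma_k^\top,\qquad \phi_k:=\operatorname{tr}(I-Y_k)=\tfrac12\|\widetilde O_k-\bar O_k\|_F^2.$$

It follows that

$$\phi_{k+1}-\phi_k=-\operatorname{tr}\{(\gamma_{k+1}-I)Y_k\}+O(\|\gamma_{k+1}-I\|\|\Gamma_k-I\|).$$

Let $\mathcal F_k$ be generated by the observations up to the end of the $k$-th short block. Then $Y_k$ is $\mathcal F_k$-measurable, $\gamma_{k+1}$ is independent of $\mathcal F_k$, and $\|\mathbb E\gamma_{k+1}-I\|\lesssim\sigma^2W$. Hence

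$$\mathbb E\big|\mathbb E[\phi_{k+1}-\phi_k\mid\mathcal F_k]\big|\lesssim\sigma^2\sqrt{WL},\qquad\mathbb E\phi_1\lesssim\sigma^2W.$$

Over $O(1/(\sigma^2L))$ periods, optional stopping gives $\mathbb P(\max_k\phi_k\ge u)\lesssim u^{-1}\sqrt{W/L}\to0$.

*Inside a period.* Every initial segment of a period is a union of dyadic intervals of distinct lengths. By (6), the largest displacement within a period has $L^4$ norm at most

$$C\sum_{2^j\le2L}(L/2^j)^{1/4}\sigma2^{j/2}\lesssim\sigma\sqrt L.$$

The probability that it exceeds $u$ in any of the periods is $O(\sigma^2L/u^4)\to0$. □

## 6 Diffusion above the phase transition

Assumption 2.3 holds throughout this section, and $\sigma=\nu W^{-3/2}$. Define the bounded $n\times n$ matrix

$$H^J_{ab}=0\oplus\frac{m_a+m_b}2\cdot\frac{G_J(\lambda_a)-G_J(\lambda_b)}{\theta_b-\theta_a}.$$

### 6.1 Overlapping samples

The one-sample limits in part (a) below are classical [5, 12]. We obtain them along the way.

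**Lemma 6.1** (Overlap limits)**.** *If $|J\cap J'|/W\to\rho$, then:*

*(a) $U^\top U_J=\operatorname{diag}(c_a)+o_P(1)$ and $U_J^\top\widehat\Sigma_JU_J=\operatorname{diag}(\theta_a)+o_P(1)$.*

*(b) $U_J^\top\Sigma U_{J'}=\operatorname{diag}\{c_a^2\lambda_a/(1-\rho q_{aa})\}+o_P(1)$.*

*(c) $\operatorname{tr}(\Sigma H^J_{ab}\Sigma H^{J'}_{ab})=\dfrac{W(m_a+m_b)^2}{4(1-q_{ab})^2}\chi_{ab}(\rho)+o_P(\nu^2)$.*

*Proof.* In Case I, Lemma 3.3 gives $U_J=U+o_P(1)$ and $H^J_{ab}=0\oplus(\lambda_a-B)^{-1}(\lambda_b-B)^{-1}+o_P(1)$ in norm. All claims then follow from Proposition 4.2.

Consider Case II. Write $G=G_J(\ell)$, $G'=G_{J'}(\ell')$, $\bar G=(\ell-B)^{-1}$, $m=m(\ell)$, $q=q(\ell,\ell')$ and $\psi=W^{-1}\operatorname{tr}(BGBG')$. A superscript $(s)$ deletes observation $s$. By Lemma 3.3 and concentration of quadratic forms, $W^{-1}y_s^\top G^{(s)}y_s=m-1+o_P(1)$ uniformly in $s$. For $s\in J$, the Sherman–Morrison formula gives

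$$Gy_s=(m+o_P(1))G^{(s)}y_s,\qquad G=G^{(s)}+\frac{1+o_P(1)}W\,G^{(s)}y_sy_s^\top G^{(s)}.$$

The same holds for $G'$. From $G=\bar G+\bar G(S_J/m-B)G$ we obtain

$$\psi=q+\frac1{mW^2}\sum_{s\in J}y_s^\top GBG'B\bar Gy_s-\frac1W\operatorname{tr}(B\bar GBGBG')+o_P(1).$$

In the sum, replace $y_s^\top G$ by $my_s^\top G^{(s)}$ and $G'$ by $G'^{(s)}$. The result cancels the last trace, up to $o_P(1)$. For each $s\in J\cap J'$, the rank-one correction to $G'$ adds $W^{-1}(\psi q+o_P(1))$. Hence $\psi=q+\rho q\psi+o_P(1)$, that is,

$$W^{-1}\operatorname{tr}\{BG_J(\ell)BG_{J'}(\ell')\}=f_\rho(q(\ell,\ell'))+o_P(1).\tag{7}$$

Both sides are bounded and analytic, so the convergence is locally uniform. Taking divided differences and using (2) proves (c).

Next let

$$\mathsf b_a=\frac{\sqrt{\lambda_a}}W\sum_{s\in J}z_{s,a}y_s,\qquad\varphi_a=\big(e_a,\ (\theta_a-S_J)^{-1}\mathsf b_a\big),$$

and define $\mathsf b_a',\varphi_a'$ from $J'$. If $M$ is bounded and depends only on the $y_s$, conditioning on them gives

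$$\mathsf b_a^\top M\mathsf b_b'=\delta_{ab}\lambda_aW^{-2}\sum_{s\in J\cap J'}y_s^\top My_s+o_P(1).\tag{8}$$

Lemma 3.3 gives $W^{-1}\operatorname{tr}\{S_J(\theta(\ell)-S_J)^{-1}\}=m(\ell)-1+o_P(1)$. Use this relation and its derivative in (8), with $J'=J$. We find

$$(\widehat\Sigma_J-\theta_a)\varphi_a=o_P(1),\qquad\varphi_a^\top\varphi_b=\delta_{ab}\Big(1-\frac{\lambda_am'(\lambda_a)}{\theta'(\lambda_a)}\Big)+o_P(1)=\frac{\delta_{ab}}{c_a^2}+o_P(1).$$

By interlacing, $\lambda_{r+1}(\widehat\Sigma_J)\le\|S_J\|\le\theta_r-2c_0$. So $(c_a\varphi_a)_a$ is within $o_P(1)$ of a frame of $\widehat P_J$. Its top block is $\operatorname{diag}(c_a)$, so it equals $U_J+o_P(1)$. This proves (a).

Finally, (8), the Sherman–Morrison formula and (7) give $\varphi_a^\top\Sigma\varphi'_b=\delta_{ab}\lambda_a\{1+\rho f_\rho(q_{aa})\}+o_P(1)$, which is (b). □

### 6.2 Separation

**Lemma 6.2** (Uniform bounds)**.** *Overwhelmingly,*

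$$\|\widehat\Sigma_J\|\le C,\qquad\lambda_r(\widehat\Sigma_J)\ge\theta_r-c_0,\qquad\lambda_{r+1}(\widehat\Sigma_J)\le\theta_r-2c_0,\qquad U^\top U_J\succeq cI.$$

*Moreover $\|\widehat P_J-P\|=O_*(\sqrt{\beta/W})$, and $Q=I-\widehat P_J$ satisfies*

$$\operatorname{tr}(Q\Sigma)=O_*(\beta),\qquad\|Q\Sigma Q\|_F=O_*(\nu),\qquad\|\Sigma^{1/2}Q\|\,\|QU\|=O_*(\nu/\sqrt W).\tag{9}$$

*Proof.* The square roots of the eigenvalues of $\widehat\Sigma_J$ are $CW^{-1/2}$-Lipschitz functions of standard Gaussians. Lemmas 6.1(a) and 3.2 therefore give the first three bounds. A unit vector $(v',v'')$ in the range of $\widehat P_J$ satisfies $\sqrt{\theta_r-c_0}\le C\|v'\|+\sqrt{\theta_r-2c_0}$, which gives the fourth.

A leading eigenvector with eigenvalue $\mu$ has $v''=(\mu-S_J)^{-1}\sum_av'_a\mathsf b_a$, and $\mathsf b_a=O_*(\sqrt{\beta/W})$. This bounds $\|\widehat P_J-P\|=\|QU\|$. Then (9) follows from $\Sigma=U\Lambda U^\top+(0\oplus B)$ and (3). □

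### 6.3 Loops generated by two observations

**Lemma 6.3** (Boundary loops)**.** *Let $x,x'$ be independent observations outside $J$, and put $\eta=U_J^\top x$ and $\eta'=U_J^\top x'$.*

*(a) $g(Jx,J)=I+O_*(\sigma)$.*

*(b) $g(J,Jx')\,g(Jx',Jx)\,g(Jx,J)=I+O_*(\nu/W^2)$.*

*(c) The loop $\mathcal H=g(J,Jx')\,g(Jx',Jxx')\,g(Jxx',Jx)\,g(Jx,J)$ satisfies*

$$\big\|W^2(\mathcal H-I)_{ab}-(\eta_a'\eta_b-\eta_a\eta_b')\,x^\top H^J_{ab}x'\big\|_{L^2}=o(\nu).$$

*Proof.* In Case II the perturbation $xx^\top/W$ is not small in norm, so we solve the invariant-subspace equation directly. Let $(\mu_a,v_a)$ be the leading eigenpairs of $\widehat\Sigma_J$, and put $V=(v_1,\dots,v_r)$, $\xi=V^\top x$ and $\xi'=V^\top x'$. Let $R_a$ be the inverse of $\mu_a-\widehat\Sigma_J$ on the range of $Q$, extended by zero. Set $\delta=\sqrt\beta/W$. By (3),

$$\delta^2\lesssim\sigma\lesssim W^{-1},\qquad\nu/W\lesssim W^{-1/2},\qquad\delta^4+\delta^2/W+\sigma^2\lesssim\nu W^{-5/2}.\tag{10}$$

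*Step 1: the perturbed subspace.* Let $X$ be $x$, $x'$ or $(x,x')$, and let $\widehat\Sigma_+=\widehat\Sigma_J+XX^\top/W$. The residual $XX^\top V/W$ is $O_*((1+\sqrt\beta)/W)$, and Lemma 6.2 applies to both matrices. By the Davis–Kahan theorem, the leading subspace of $\widehat\Sigma_+$ is the range of $V+\Delta$, where $V^\top\Delta=0$ and $\Delta$ obeys the same bound. In particular $w=X^\top(V+\Delta)=O_*(1)$.

Invariance of this subspace gives, column by column,

$$\Delta_a=W^{-1}R_a(X-\Delta V^\top X)w_a.$$

Since $QX=O_*(\sqrt\beta)$, we get $\Delta=O_*(\delta)$, and then

$$\Delta_a=W^{-1}R_aXw_a+O_*(\delta/W),\qquad(I-W^{-1}X^\top R_aX)w_a=X^\top v_a+O_*(1/W).$$

By the Woodbury formula, the last coefficient matrix has inverse

$$I+W^{-1}X^\top Q(\mu_a-Q\widehat\Sigma_+Q)^{-1}QX.$$

Overwhelmingly this lies between $I$ and $CI$, because $\|Q\widehat\Sigma_+Q\|\le\lambda_{r+1}(\widehat\Sigma_+)+C\|\Delta\|^2\le\mu_a-c_0/2$.

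Put

$$k_a=(1-x^\top R_ax/W)^{-1},\qquad h_a=x^\top R_ax'/W,\qquad\widehat m_a=(1-\operatorname{tr}(\Sigma R_a)/W)^{-1},$$

and define $k_a'$ from $x'$. For bounded $M=QMQ$ determined by $J$, (9) shows that $x^\top Mx'$ and $x^\top Mx-\operatorname{tr}(\Sigma M)$ are $O_*(\nu)$. Hence $h_a$, $k_a-\widehat m_a$ and $k'_a-\widehat m_a$ are $O_*(\nu/W)$, and $h_a^2=O_*(1/W)$. Solving for $w_a$ gives

$$\begin{aligned}\Delta^x_a&=W^{-1}k_a\xi_aR_ax+O_*(\delta/W),\\ \Delta^{xx'}_a&=\Delta^x_a+\Delta^{x'}_a+W^{-1}k_ak_a'h_aR_a(\xi_a'x+\xi_ax')+O_*(\delta/W),\end{aligned}\tag{11}$$

where superscripts indicate the added observations. The errors lie in the range of $Q$.

*Step 2: one edge and the triangle.* Let $Z=U_J^\top V\in O(r)$. Since $V^\top V[\Delta^x]$ and $U^\top U_{Jx}$ are positive definite, $g(Jx,J)=\operatorname{pol}(U^\top V[\Delta^x]Z^\top)$. The argument differs from $U^\top U_J\succeq cI$ by $O(\|U^\top\Delta^x\|+\|\Delta^x\|^2)$. By (9), $U^\top R_ax=O_*(\nu/\sqrt W)$. Thus (11) gives $U^\top\Delta^x=O_*(\sigma+\beta W^{-5/2})=O_*(\sigma)$, which proves (a).

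Computed in the frames $V[\Delta]$, the loop in (b) is $I+\operatorname{sk}\{(\Delta^{x'})^\top\Delta^x\}+O_*(\delta^4)$. Since $x^\top R_aR_bx'=O_*(\nu)$, (10) and (11) give (b).

*Step 3: the square.* In the same frames, Lemma 3.1 gives

$$Z^\top\mathcal HZ=I+\operatorname{sk}\{(\Delta^{xx'})^\top(\Delta^x-\Delta^{x'})\}+O_*(\delta^4).$$

Insert (11), and write $\widehat G_a=\widehat m_aR_a$ and $\varpi_{ab}=\xi_a'\xi_b-\xi_a\xi'_b$. The part $\Delta^x+\Delta^{x'}$ of $\Delta^{xx'}$ contributes $W^{-2}\varpi_{ab}\,x^\top\widehat G_a\widehat G_bx'$ to entry $(a,b)$. Before the skew part is taken, the interaction term contributes $W^{-3}\varpi_{ab}\,(x^\top\widehat G_ax')\operatorname{tr}(\Sigma\widehat G_a\widehat G_b)$. All errors are $O_*(\delta^2/W+\nu^2/W^3)$. By (10),

$$\begin{aligned}W^2(Z^\top\mathcal HZ-I)_{ab}&=\varpi_{ab}\,x^\top\widehat H_{ab}x'+O_*(\nu/\sqrt W),\\ \widehat H_{ab}&=\widehat G_a\widehat G_b+\frac{\operatorname{tr}(\Sigma\widehat G_a\widehat G_b)}{2W}(\widehat G_a+\widehat G_b).\end{aligned}\tag{12}$$

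*Step 4: replacement.* With $G_a=G_J(\lambda_a)$, the resolvent identity reads $G_aG_b=(m_bG_a-m_aG_b)/(\theta_b-\theta_a)$. The bulk block of $H^J_{ab}$ therefore equals

$$G_aG_b+\frac{m_a-m_b}{2(\theta_b-\theta_a)}(G_a+G_b).$$

We claim that $\|\Sigma^{1/2}(\widehat H_{ab}-H^J_{ab})\Sigma^{1/2}\|_F=o_P(\nu)$.

In Case I, $\|\widehat H_{ab}-H^J_{ab}\|=o_P(1)$ by Lemma 3.3, which handles the bulk block. The other blocks involve only $\widehat H_{ab}=Q\widehat H_{ab}Q$, and are $O_*(\nu/\sqrt W)$ by (9).

In Case II, $R_a$ and $0\oplus(\mu_a-S_J)^{-1}$ differ by a matrix of bounded rank and norm, and $\mu_a=\theta_a+o_P(1)$. Lemma 3.3 and the resolvent identity give

$$\widehat m_a=m_a+o_P(1),\qquad W^{-1}\operatorname{tr}(\Sigma\widehat G_a\widehat G_b)=\frac{m_a-m_b}{\theta_b-\theta_a}+o_P(1).$$

The Frobenius error is thus $o_P(\sqrt W)=o_P(\nu)$, as claimed.

Replace $\widehat H$ by $H^J$ in (12) and conjugate by $Z$. Lemma 6.1(a) and (2) imply $Z_{aa'}(\lambda_a-\lambda_{a'})=o_P(1)$. Also $H^J_{ab}$ is Lipschitz in $(\lambda_a,\lambda_b)$ in operator norm. Hence

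$$\sum_{a',b'}Z_{aa'}Z_{bb'}\varpi_{a'b'}\,x^\top H^J_{a'b'}x'=(\eta_a'\eta_b-\eta_a\eta_b')\,x^\top H^J_{ab}x'+o_P(\nu),$$

where we used $Z\xi=\eta$ and $Z\xi'=\eta'$. This proves (c) in probability. Both terms in (c) have $L^4$ norm $O(\nu)$, so it also holds in $L^2$. □

**Theorem 6.4** (Basis diffusion for supercritical spikes)**.** *Under Assumptions 2.1, 2.2 and 2.3, $O_t$ diffuses with the rates $D_{ab}$ of (4).*

*Proof.* By Proposition 4.2, any admissible $T$ has $T^{-1/2}\asymp\sigma\lesssim1/W$. The swap transposes $g_t$. Put $\alpha(J;x)=\operatorname{sk}g(Jx,J)$. Lemma 6.3(a,b) and (10) give $g_t-I=O_*(\sigma)$ and

$$A_t=\alpha(C_t;x_t)-\alpha(C_t;x_{t-W})+O_*(\sigma/\sqrt W).$$

The remainder changes sign under the swap. By Lemma 5.1, its sum over $L=\lceil W^{3/2}\rceil$ steps is $o(\sigma\sqrt L)$ in $L^2$.

We apply Lemma 5.2, with polarization, to the main term. Expanding the loop gives

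$$\mathcal H-I=\alpha(Jx;x')-\alpha(Jx';x)+\alpha(J;x)-\alpha(J;x')+O_*(\sigma^2).$$

Centering in both $x$ and $x'$ removes the last two $\alpha$ terms. For any samples $J,J'$, Lemma 6.2 and (3) give

$$\|\Sigma^{1/2}H^J_{ab}\Sigma U_{J'}\|\lesssim\|B\|^{3/2}\|\widehat P_{J'}-P\|=O_*(\nu/\sqrt W).\tag{13}$$

So centering changes the leading term of Lemma 6.3(c) by $o(\nu)$ in $L^2$. Consequently

$$W^2\,\Omega_{ab}(J;x,x')=(\eta_a'\eta_b-\eta_a\eta_b')\,x^\top H^J_{ab}x'+o(\nu)\quad\text{in }L^2.$$

Let $N=U_J^\top\Sigma U_{J_k}$, and apply Isserlis' formula in $x$ and $x'$. Every pairing that joins a score $\eta$ or $\eta'$ to a matrix $H$ contains two factors of the form (13). The remaining pairings give

$$W^4\,\mathbb E[\Omega_{ab}(J)\,\Omega_{a'b'}(J_k)]=2\,\mathbb E\big[(N_{aa'}N_{bb'}-N_{ab'}N_{ba'})\operatorname{tr}(\Sigma H^J_{ab}\Sigma H^{J_k}_{a'b'})\big]+o(\nu^2).$$

The integrand is bounded by $C\nu^2$, so we may insert the limits from Lemma 6.1. For distinct pairs $a<b$ and $a'<b'$ the result is $o(\nu^2)$. For equal pairs, with $\rho=k/W$, it is

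$$\frac{Wc_a^2c_b^2\lambda_a\lambda_b(m_a+m_b)^2}{2(1-q_{ab})^2}\cdot\frac{\chi_{ab}(\rho)}{(1-\rho q_{aa})(1-\rho q_{bb})}+o(\nu^2).$$

This holds along every sequence $k=k_W$, hence uniformly in $k$. Summing over $k$ produces a Riemann sum for (4). The entries of $\sum_{t\le L}A_t$ therefore have covariance $L\operatorname{diag}(D_{ab})+o(L\sigma^2)$. Proposition 5.3, applied with $T^{-1/2}$ in place of $\sigma$, completes the proof. □

## 7 Strong spikes in arbitrary dimension

**Theorem 7.1** (Basis diffusion for strong spikes)**.** *Under Assumptions 2.1, 2.2 and 2.4, with no relation between $n$ and $W$, $O_t$ diffuses with rates*

$$D^{\mathrm{str}}_{ab}=\frac{2\mathfrak r_{ab}}{W^3}+\frac{r+2}{2W^6}\,\frac{\big(\sum_{j>r}\lambda_j\big)^2}{\lambda_a\lambda_b}\ \asymp\ \frac1{nW^3}+\frac1{W^6}.$$

*Proof.* Here $\beta\asymp1$ and $\nu^2\asymp\|B\|\asymp1/n$. If $n=O(W)$, Theorem 6.4 applies in Case I and the $W^{-6}$ term is negligible. By passing to subsequences, we may therefore assume $\nu^2W\to0$. Set

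$$\sigma=\nu W^{-3/2}+W^{-3},\qquad\kappa=\nu W^{-2}+\nu^2W^{-1}+W^{-7/2}=o(\sigma).$$

*Gram matrices.* Let the columns of $Y$ be the $W+1$ vectors $y_s$, $s\in I_{t-1}\cup I_t$, and put $E=Y^\top Y-\beta I$. Its entries are $O_*(\nu)$. Bernstein's inequality and a net argument give $\|E\|=O_*(\nu\sqrt W+\|B\|W)=O_*(\nu\sqrt W)$.

Label the entering observation and the window $I_t$ by $+$. Label the exiting observation and $I_{t-1}$ by $-$. Let $f_s=\Lambda^{1/2}z_s$, and let $F$ have rows $f_s^\top$ on the core and zero rows at the two ends. Put

$$F_\pm=F+e_\pm f_\pm^\top,\qquad K=F^\top F=W\Lambda+O_*(\sqrt W),\qquad K_\pm=K+f_\pm f_\pm^\top.$$

The Gram matrix of window $\pm$ is the restriction of $F_\pm F_\pm^\top+\beta I+E$ to that window. By the Davis–Kahan theorem, its leading subspace is spanned by

$$\Phi_\pm=F_\pm K_\pm^{-1}+\Psi_\pm,\qquad F_\pm^\top\Psi_\pm=0,\qquad\Psi_\pm=O_*(\nu/W),$$

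with $\Psi_\pm$ supported on the window. Multiplying by the data matrix shows that $U_t=U[\Theta_+]$ and $U_{t-1}=U[\Theta_-]$, where $\Theta_\pm$ has top block zero and bulk block $Y\Phi_\pm$.

For $i,j\in\{+,-\}$ let $M_{ij}=\Theta_i^\top\Theta_j=\Phi_i^\top(\beta I+E)\Phi_j$. All terms containing $\Psi$ are $O_*(\kappa)$, because

$$\Psi_i^\top F_j=\Psi_i^\top(F_j-F_i)=O_*(\nu/W),\qquad\Psi_i^\top E\Phi_j=O_*(\nu^2/W).$$

Since $F$ and $E$ are independent, $F^\top EF=O_*(\nu W)$ and $p_\pm:=F^\top Ee_\pm=O_*(\nu\sqrt W)$. Using $K_\pm^{-1}-K^{-1}=O_*(W^{-2})$, we obtain

$$M_{ij}=\beta K_i^{-1}F_i^\top F_jK_j^{-1}+K^{-1}(F^\top EF+f_ip_i^\top+p_jf_j^\top)K^{-1}+O_*(\kappa).\tag{14}$$

In particular, each $M_{ij}$ equals $\beta\Lambda^{-1}/W+O_*(W^{-3/2})$, and any two of them differ by $O_*(W^{-2})$.

*One step.* We have $F_+^\top F_-=K$, and the Sherman–Morrison formula gives

$$\operatorname{sk}(K_+^{-1}KK_-^{-1})=\operatorname{sk}(K^{-1}f_+f_+^\top K^{-1}f_-f_-^\top K^{-1})+O_*(W^{-4}).$$

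Thus $\operatorname{sk}M_{+-}=O_*(\sigma)$. Now

$$g_t=\operatorname{pol}\{(I+M_{++})^{-1/2}(I+M_{+-})(I+M_{--})^{-1/2}\}.$$

Write $M=M_{--}$, $d=M_{++}-M$ and $d'=M_{+-}-M$. The argument of $\operatorname{pol}$ is

$$I-\tfrac12d+d'+\tfrac38(Md+dM)-\tfrac14dM-\tfrac12(Md'+d'M)+O_*(W^{-4}).$$

Since $M$ and $d$ are symmetric, Lemma 3.1 gives $g_t-I=\operatorname{sk}M_{+-}+\frac18[M,d]+O_*(\kappa)=O_*(\sigma)$.

Let $\omega_{t,s}=\Lambda^{-1/2}\operatorname{sk}(z_tz_s^\top)\Lambda^{-1/2}$. Let $\zeta_t=\beta[\Lambda^{-1},M_{++}]/(8W)$, set to zero unless $\|M_{++}\|\le1$. This is a symmetric function of the window $I_t$, and $\zeta_t=O_*(W^{-5/2})$. Substituting (14) gives

$$\begin{aligned}A_t={}&\frac1{W^2}\sum_{s=t-W+1}^{t-1}\big\{(y_t^\top y_s)\,\omega_{t,s}+(y_s^\top y_{t-W})\,\omega_{s,t-W}\big\}\\&+\frac\beta{W^3}(z_t^\top z_{t-W})\,\omega_{t,t-W}+(\zeta_t-\zeta_{t-1})+O_*(\kappa).\end{aligned}\tag{15}$$

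*Variance.* Sum (15) over $L=\lceil W^{3/2}\rceil$ steps. The $\zeta$ terms telescope to $o(\sigma\sqrt L)$ in $L^2$. The remainder changes sign under the swap, so Lemma 5.1 bounds its sum by $O(\kappa\sqrt L)$.

Each other term involves two observations and is centered in each of them, so different pairs are uncorrelated. Different entries $a<b$ are also uncorrelated, as one sees by reversing the sign of one coordinate of every $z_s$.

Apart from $O(W^2)$ pairs at the ends, each pair at distance less than $W$ occurs twice with the same sign. There are $(1+o(1))LW$ such pairs. Since $\mathbb E(y_t^\top y_s)^2=\nu^2$ and $\mathbb E(\omega_{t,s})_{ab}^2=1/(2\lambda_a\lambda_b)$, they contribute variance

$$(1+o(1))\frac{2L\nu^2}{W^3\lambda_a\lambda_b}\sim\frac{2L\,\mathfrak r_{ab}}{W^3}.$$

For independent standard Gaussian $z,z'\in\mathbb R^r$,

$$\mathbb E\big[(z^\top z')^2\{\|z\|^2\|z'\|^2-(z^\top z')^2\}\big]=r(r+2)^2-3r(r+2)=r(r-1)(r+2).$$

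By Lagrange's identity and symmetry, $\mathbb E[(z^\top z')^2(z_az_b'-z_bz_a')^2]=2(r+2)$. The $L$ pairs at distance $W$ therefore contribute $L(r+2)\beta^2/(2W^6\lambda_a\lambda_b)$. Proposition 5.3 completes the proof. □

**Corollary 7.2** (Loss of factor identity)**.** *In the setting of either theorem, write $D_{ab}$ for the corresponding rates. For $t=O(1/D_{12})$,*

$$\mathbb E\langle u_a,V_te_a\rangle=c_a\exp\Big(-\frac t2\sum_{b\ne a}D_{ab}\Big)+o(1).$$

*The law of $O_{\lfloor\tau/D_{12}\rfloor}$ approaches Haar measure on $SO(r)$ as first $W\to\infty$ and then $\tau\to\infty$.*

*Proof.* We have $U^\top V_t=U^\top U_tO_t$ and $U^\top U_t=\operatorname{diag}(c_a)+o_P(1)$, with $c_a\to1$ for strong spikes. Applying $\mathcal L$ to linear functions gives $\mathbb E\mathcal O^d_\tau=\operatorname{diag}\{\exp(-\frac\tau2\sum_{b\ne a}d_{ab})\}$. The rates are mutually comparable, so all subsequential generators are uniformly elliptic on the compact connected group $SO(r)$. Their laws therefore converge to Haar measure, uniformly over the subsequential limits. □

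## 8 Discussion

Each rotation $g_t$ is conditionally unbiased, and every observation that enters the window later leaves it. One might expect its exit to undo its entry. Formula (15) shows why this fails. Two observations in a common window contribute a rotation when the later one enters, and contribute it again, with the same sign, when the earlier one leaves. Because observations leave in their order of arrival, each pair traces the loop of Lemma 6.3(c) instead of retracing a path.

The size of the effect depends sharply on the spectrum. For the example $n=40$, $r=3$, $\lambda=41$ of [13], the rate is about $0.049/W^3$, which is negligible at ordinary horizons. For $\lambda=3$ over a white bulk of dimension $2W$, Corollary 4.3 gives $23.25/W^2$. These are evaluations of the limit formulas, not simulations. In both cases the diffusion comes from chaining the alignments, since aligning every window to one fixed frame produces a stationary sequence.

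**Remark 8.1** (Scope)**.** The results of Section 5 hold for any i.i.d. observations, but the rates are proved only for Gaussian data and fixed $r$. The pole in Corollary 4.3 is a property of the limiting rate. We prove nothing in the critical window $q_{rr}\to1$ or below the threshold. When $n/W\to\infty$, only spikes of order $n$ are covered.
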